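# Fair Knapsack and the Unit of Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair knapsack, as defined by Fluschnik, Skowron, Triphaus, and Wilker, is an affordable set of items that maximizes the product, over all voters, of one plus the voter's utility. We ask how this set changes when all utilities are multiplied by a common factor $t\ge1$. There are unit-cost instances, with polynomially many voters and polynomially bounded utilities, in which every set that exhausts the budget is the unique fair knapsack for some $t\in(1,2)$. Already for single-peaked approval utilities, there are polynomial-size instances whose fair knapsacks display the output of any given Boolean circuit on $t$, for all rational $t\ge1$ of a given bit length. These two results are existence statements. We also show that deciding whether some positive integer $t$ puts a given item into a fair knapsack is $\Sigma_2^p$-complete for approval utilities and unit costs, and NP-complete if the utilities are also single-peaked.

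## 1 Introduction

In the multiagent knapsack problem, a group of voters chooses a set of shared items subject to a budget. Fluschnik et al. [8] compare three ways of making this choice. An *individually best* knapsack maximizes the total utility. A *diverse* knapsack counts only each voter's favorite selected item. A *fair* knapsack maximizes $\prod_i(1+u_i(S))$, where $u_i(S)$ is the utility of voter $i$ for the set $S$.

The added one keeps the product from vanishing, but it also fixes a unit of utility. If an organizer records an approval as ten points instead of one, then the objective becomes $\prod_i(1+10u_i(S))$, although nobody's preferences have changed. In fact, for approval utilities, all three concepts lie on one curve. As $t$ grows from $0$ to $\infty$, the maximizer of $\prod_i(1+tu_i(S))$ starts as an individually best knapsack, is a fair knapsack at $t=1$, and ends as a diverse knapsack.

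In this paper we ask what happens along this curve. One might expect a few changes, each trading some efficiency for diversity. The expectation is especially plausible for utilities encoded in unary, which is the main setting of [8]. Indeed, if an objective is linear in a parameter and its slopes are polynomially bounded integers, then its optimal value has only polynomially many breakpoints.

Our contributions are as follows.

1. We show that every knapsack can win. For all $1\le k<m$ there is an instance with $m$ unit-cost items, polynomially many voters, and polynomially bounded utilities in which each set of $k$ items is the unique winner for some $t\in(1,2)$ (Theorem 1).
2. We show that single-peaked approval instances can compute arbitrary circuits of $t$ (Theorem 2). For example, there is an instance of size polynomial in $b$ in which the winner spells $t$ in binary for all integers $1\le t<2^b$. In particular, one of its items is selected exactly when such a $t$ is odd.
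3. We determine the complexity of getting an item selected by choosing an integer factor $t$ (Theorems 3 and 4). These results are summarized in Table 1.

| Utilities | Computing a winner for a given $t$ | Does some integer $t$ select a given item? |
|---|---|---|
| approval, single-peaked | polynomial time (via [14]) | NP-complete (Theorem 3) |
| approval | NP-hard [8] | $\Sigma_2^p$-complete (Theorem 4) |

*Table 1: Complexity for unit costs. The factor $t$ is a positive integer in binary.*

The main obstacle is that these phenomena need exponentially precise weights, while our instances contain only small integers. We overcome it with an approximation lemma: small integer combinations of the functions $\ln(\tau+j)$ imitate any linear function of $\tau$ on $[0,1]$, up to a common scaling, with exponentially small error.

The proof of this lemma uses the pigeonhole principle, so Theorems 1 and 2 do not come with efficient constructions. Their polynomials also have large degrees, which we have not optimized. The reductions for Theorems 3 and 4 use a different, explicit approximation and run in deterministic polynomial time.

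## 2 The Model

We write $[j]=\{1,\dots,j\}$. An instance consists of $n$ voters, a set $A$ of $m$ items with positive integer costs, a budget $B$, and nonnegative integer utilities $u_i(a)$. A *knapsack* is a set $S\subseteq A$ of total cost at most $B$, and $u_i(S)=\sum_{a\in S}u_i(a)$.

In an *approval* instance all utilities lie in $\{0,1\}$. Such an instance is *single-peaked* if the items can be ordered so that every voter approves an interval.

For a real *scale* $t>0$, a knapsack is **$t$-fair** if it maximizes
$$u^t_{\mathrm{Fair}}(S)=\prod_{i=1}^n\bigl(1+t\,u_i(S)\bigr).$$
We always write $\tau=1/t$. Equivalently, a $t$-fair knapsack maximizes $\sum_i\ln(\tau+u_i(S))$, and we call the $i$-th summand the *contribution* of voter $i$.

**Example 1.** Consider three voters, two unit-cost items, and budget one. Item $a$ has utilities $(2,2,49)$ and item $a'$ has utilities $(1,13,15)$. Then
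$$u^t_{\mathrm{Fair}}(\{a\})-u^t_{\mathrm{Fair}}(\{a'\})=t(t^2-23t+24).$$
So $a$ wins for $t=1$, loses for $t=2,\dots,21$, and wins again for $t\ge22$.

**Observation 1.** *For sufficiently small $t$, every $t$-fair knapsack is individually best. For $t>1+(1+\max_iu_i(A))^n$, the set of $t$-fair knapsacks does not depend on $t$, and in approval instances these knapsacks are diverse.*

Indeed, $u^t_{\mathrm{Fair}}(S)$ is a polynomial in $t$. Its linear coefficient is the total utility, and its degree is the number of voters with positive utility. Its coefficients are integers between $0$ and $(1+\max_iu_i(A))^n$. The stated threshold is Cauchy's root bound for the difference of two such polynomials.

## 3 Related Work

Fain et al. [7] use Nash welfare with an additive shift, chosen to obtain guarantees related to the core. Garg et al. [9] study the unshifted product for public goods. For approval utilities and unit costs, each fixed scale defines a Thiele rule. Peters [14] computes such rules in polynomial time on single-peaked instances, and recent work does so on further interval domains [1, 13]. These works keep the objective fixed. We are not aware of earlier results on how often the winner can change with the shift.

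Saari [16] showed that one profile can produce many rankings as a positional scoring vector varies. Baumeister and Hogrebe [2] study the complexity of choosing such a vector to make a candidate win. There the designer controls many numbers, whereas here the designer controls one.

Exponentially long solution paths are known in parametric optimization, notably for minimum cuts [5] and for the Lasso [12]. Disser and Skutella [6] encode NP-hard problems in the path of the simplex algorithm. These constructions put numbers of high precision into the input. Our Lemma 3 is in their spirit. It uses geometrically decreasing weights to simulate a circuit, as in [10], and the representation of products by implications from [15]. Our main technical contribution is to realize such weights with polynomially many unweighted voters.

Two ingredients of Lemma 1 are borrowed. The pigeonhole construction of polynomials with small coefficients and a high-order zero at $1$ is classical; see [4]. The rounding step is error-feedback quantization, which Güntürk [11] applied to power series.

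## 4 Rescaling Fair Knapsacks

A *log-sum of size at most $Z$* is a function
$$w(\tau)=\sum_{j=1}^{Z}z_j\ln(\tau+j),\qquad z_j\in\mathbb Z,\quad\sum_jz_j=0,\quad\sum_j|z_j|\le Z.$$
Let $\lambda_j(\tau)=\ln(\tau+j+1)-\ln(\tau+j)$. By summation by parts, $w$ is an integer combination of $\lambda_1,\dots,\lambda_{Z-1}$ with coefficients of absolute value at most $Z$. In particular, $|w(\tau)|\le Z^2$ for $\tau\ge0$.

If also $\sum_jjz_j=0$, then a second summation by parts writes $w$ as an integer combination of the functions $\lambda_j-\lambda_{j+1}$, with coefficients of absolute value at most $Z^2$. Neither step introduces an index below the smallest $j$ with $z_j\ne0$.

### 4.1 Unary Utilities

We start with instances in which the number of winners is as large as possible.

**Theorem 1.** *For all $1\le k<m$ there is an instance with $m$ unit-cost items, budget $k$, $m^{O(1)}$ voters, and utilities at most $m^{O(1)}$, in which every set of $k$ items is the unique $t$-fair knapsack for some rational $t\in(1,2)$.*

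The proof rests on the following lemma, which we will also use for single-peaked instances.

**Lemma 1.** *For every integer $r\ge16$ there is $\kappa>0$ with the following property. For all $\alpha,\beta\in[-1,1]$ there is a log-sum $w$ of size $r^{O(1)}$ such that*
$$|w(\tau)/\kappa-\alpha-\beta\tau|\le2^{-r}\qquad\text{for all }\tau\in[0,1].$$
*Moreover, its coefficients satisfy $\sum_jjz_j=0$, and $z_j=0$ for $j\le r$.*

*Proof.* We represent log-sums as integrals of polynomials. We first solve the problem with real coefficients, and then round them. Put $K=r^3$ and $J=K^8$. All integrals are over $x\in[0,1]$.

**Step 1: a weight function.** There are $2^K$ polynomials of degree less than $K$ with coefficients in $\{0,1\}$. Their first $r$ Taylor coefficients at $1$ are integers in $[0,K^r]$. Since $(K^r+1)^r<2^K$, two of the polynomials agree in these coefficients.

Divide their difference by its lowest-order term. We obtain a polynomial $P$ of degree less than $K$, with coefficients in $\{-1,0,1\}$ and $P(0)=1$. Its zero at $1$ has some multiplicity $R$ with $r\le R<K$. By Taylor's theorem, on $[0,1]$,
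$$|P(x)|\le\binom K{R+1}(1-x)^R\le K^{R+1}(1-x)^R\le J^{R/4}(1-x)^R.\tag{1}$$

Define
$$Q(x)=x^JP(x),\qquad\omega(x)=\frac{Q(x)^2}{x\ln(1/x)},\qquad\|y\|^2=\int y^2\omega .$$
From $1-x\le\ln(1/x)\le1/x$ we get
$$Q^2\le\omega\le K^{2R+2}x^{2J-1}(1-x)^{2R-1}.$$
For integers $a\ge0$ and $-1\le\nu\le400R$, we have $\nu+2R\le K^2$, and the beta integral gives
$$\int x^a(1-x)^\nu\omega\le K^{2R+2}\frac{(\nu+2R-1)!}{(a+2J)^{\nu+2R}}\le\Bigl(\frac{K^4}{a+J}\Bigr)^{\nu+2R}\le(a+J)^{-\nu/2-R}.\tag{2}$$

We will use Markov's inequality [3]: on an interval of length $h$, a real polynomial $Y$ of degree at most $D$ satisfies $\max|Y'|\le(2D^2/h)\max|Y|$. If $\deg Y\le2J$ and $M=\max_{[0,1]}|Y|$, then $|Y'|\le J^3M$ on $[0,1]$. This has two consequences.

* **(M1)** The $l$-th Taylor coefficient of $Y$ at $1$ has absolute value at most $J^{3l}M$.
* **(M2)** We have $|Y|\ge M/2$ on some subinterval of length $1/(2J^3)$. Hence $M\le J^2(\int Y^2)^{1/2}$.

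**Step 2: real coefficients.** Let $d=16R$. The Gram matrix of $1,(x-1),\dots,(x-1)^{d-1}$ with respect to $\omega$ is positive definite. So there is a real polynomial $y=\sum_{l<d}y_l(x-1)^l$ with
$$\int y\,\omega=\alpha,\qquad\int y\,(x-1)\,\omega=\beta,\qquad\int y\,(x-1)^l\omega=0\quad(2\le l<d).$$

We first bound $\|y\|$. By (M2), $\max|yQ|\le J^2\|y\|$. Let $Q_l$ be the Taylor coefficients of $Q$ at $1$. They vanish for $l<R$, and $Q_R$ is a nonzero integer. Since $\max|Q|\le K$, (M1) gives $|Q_{R+1}|\le J^{3R+4}$.

The Taylor coefficients of $yQ$ of orders $R$ and $R+1$ are $y_0Q_R$ and $y_1Q_R+y_0Q_{R+1}$. By (M1),
$$|y_0|\le J^{3R+2}\|y\|,\qquad|y_1|\le(J^{3R+5}+J^{6R+6})\|y\|.$$
Thus $\|y\|^2=\alpha y_0+\beta y_1\le J^{7R}\|y\|$, and so $\|y\|\le J^{7R}$.

For $\tau\in[0,1]$ we have $x^\tau=\sum_l\binom\tau l(x-1)^l$ and $\sum_{l\ge1}|\binom\tau l|\le1$. The terms with $l\ge d$ therefore sum to at most $(1-x)^d$ in absolute value. By the Cauchy–Schwarz inequality and (2),
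$$\Bigl|\int yx^\tau\omega-\alpha-\beta\tau\Bigr|\le\|y\|\Bigl(\int(1-x)^{2d}\omega\Bigr)^{1/2}\le J^{7R-8R}=J^{-R}.\tag{3}$$

Next, we bound the coefficients of $y$ in the monomial basis. By (M1), $\max|Q|\ge J^{-3R}$. By (M2), $|Q|\ge J^{-3R}/2$ on an interval $I$ of length $1/(2J^3)$. On $I$ we thus have $|y|\le2J^{10R+2}\le J^{11R}$.

Markov's inequality on $I$ bounds the $l$-th Taylor coefficient of $y$ at a point $x_0\in I$ by $(J^4/2)^lJ^{11R}$. Expanding the powers of $x-x_0$ bounds each monomial coefficient by $J^{4d+11R}=J^{75R}$. We set $\kappa=J^{-75R}$, which does not depend on $\alpha$ and $\beta$. All coefficients of $\kappa y$ lie in $[-1,1]$.

**Step 3: rounding.** Let $\Pi=P^{304}$ and $L=J^{79}$. The absolute values of the coefficients of $\Pi$ sum to at most $K^{304}=J^{38}$.

Since $\Pi(0)=1$, we can choose $e_0,\dots,e_{L-1}\in[-\frac12,\frac12]$ one after another so that, for $e=\sum_{i<L}e_ix^i$, all coefficients of $\kappa y+\Pi e$ of degree less than $L$ are integers. Let $\hat y$ consist of these terms. Then
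$$\hat y=\kappa y+\Pi e-x^L\rho ,$$
where $\rho$ has fewer than $304K$ coefficients, each at most $J^{38}/2$ in absolute value. On $[0,1)$ we have $|\rho|\le J^{39}$ and $|e|\le1/(1-x)$. By (1) and (2),
$$\int|\hat y-\kappa y|\,\omega\le J^{76R}\int(1-x)^{304R-1}\omega+J^{39}\int x^L\omega\le2J^{-76R}=2\kappa J^{-R}.\tag{4}$$

Write $Q^2\hat y=\sum_jf_jx^j$. This integer polynomial has a zero of order at least two at $1$, so $\sum_jf_j=\sum_jjf_j=0$. It has no terms of degree below $2J$, and its degree and coefficients are $r^{O(1)}$. Frullani's formula $\int(x^{a-1}-x^{a'-1})/\ln(1/x)\,dx=\ln(a'/a)$, valid for $a,a'>0$, gives
$$w(\tau):=\int\hat y\,x^\tau\omega=-\sum_jf_j\ln(\tau+j).$$
So $w$ is a log-sum of the required form. By (3) and (4), its error is at most $3J^{-R}\le2^{-r}$. ∎

*Proof of Theorem 1.* Let $A=\{a_1,\dots,a_m\}$, and let $x_i\in\{0,1\}$ indicate whether $a_i$ is selected. We include one voter with utility one for every item, so that every $t$-fair knapsack has exactly $k$ items.

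Put $\tau'=\tau/k$, and evaluate all $\lambda_j$ at $\tau'$. For $j>k$, $i\ne i'$, and $\sigma,\sigma'\in\{-1,0,1\}$, consider the following voter. She has utility $j+\sigma k$ for $a_i$, utility $j+\sigma'k$ for $a_{i'}$, and utility $j$ for every other item. On sets of size $k$, her contribution is $\ln k+\ln(\tau'+j+\sigma x_i+\sigma'x_{i'})$. Up to terms independent of the knapsack, we obtain these contributions.

| Parameters | Contribution |
|---|---|
| $(j,1,0)$ | $\lambda_jx_i$ |
| $(j+1,-1,0)$ | $-\lambda_jx_i$ |
| $(j,1,1)$ | $\lambda_j(x_i+x_{i'})-(\lambda_j-\lambda_{j+1})x_ix_{i'}$ |
| $(j+1,1,-1)$ | $\lambda_{j+1}x_i-\lambda_jx_{i'}+(\lambda_j-\lambda_{j+1})x_ix_{i'}$ |

Voters of the first two types can cancel the linear terms of the last two. Hence, for any log-sum $w$ from Lemma 1 with $r=6m+4$, polynomially many voters contribute exactly $w(\tau')x_i$, or exactly $w(\tau')x_ix_{i'}$.

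Let $X(S)=(1+\sum_i2^{-i}x_i)/(2k)$, and consider
$$2\tau'X(S)-X(S)^2=\tau'^2-(\tau'-X(S))^2 .$$
Using $x_i^2=x_i$, this is a constant plus at most $m^2$ monomials of degree one or two. Their coefficients have the form $\alpha+\beta\tau'$ with $\alpha,\beta\in[-1,1]$, and the coefficients of degree two do not involve $\tau'$. Replace each coefficient by its log-sum and add the corresponding voters. Up to a term independent of $S$, the total contribution divided by $\kappa$ is within $m^22^{-r}$ of $-(\tau'-X(S))^2$.

For a set $S$ of size $k$, take $t=1/(kX(S))\in(1,2)$. Then $\tau'=X(S)$. Every other set $S'$ of size $k$ has $(\tau'-X(S'))^2\ge4^{-m}/(4k^2)>2m^22^{-r}$. So $S$ is the unique $t$-fair knapsack. ∎

### 4.2 Single-Peaked Approval Utilities

We now turn to a domain in which a winner is easy to compute for each integer scale. Circuits are Boolean circuits over $\wedge,\vee,\neg$, and $|C|$ denotes the size of a circuit $C$.

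**Theorem 2.** *Let $C$ be a circuit that maps two $b$-bit integers to $s$ bits. There is a single-peaked approval instance with unit costs, $(b+|C|)^{O(1)}$ voters and items, and designated items $a^1,\dots,a^s$, with the following property. For all coprime integers $1\le q\le p<2^b$, every $(p/q)$-fair knapsack contains $a^i$ if and only if the $i$-th bit of $C(p,q)$ is $1$.*

We need two tools, which also serve for the hardness results. Given Boolean variables with weights and a set of clauses, call an assignment *optimal* if it satisfies the clauses and, subject to this, maximizes the total weight of the true variables.

**Lemma 2.** *Suppose we are given variables $x_1,\dots,x_N$, a satisfiable set of clauses, each with two literals of distinct variables, and log-sums $w_1,\dots,w_N$ of size at most $Z$. In time polynomial in $N$ and $Z$ we can construct an approval instance with unit costs and designated items $a_1,\dots,a_N$ such that the following holds for every $t\ge1$.*

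*Setting $x_v=1$ exactly when $a_v\in S$ gives a bijection between the $t$-fair knapsacks $S$ and the optimal assignments for the weights $w_v(\tau)$. If all clauses are implications $x_v\to x_{v'}$ with $v<v'$, then the instance is single-peaked.*

*Proof.* Let $\Lambda=\max(N,Z)$. We arrange the items on a line in *slots*. First come $\Lambda$ slots with one dummy item each. Next come $N$ slots, the $v$-th of which holds $a_v$ followed by $\bar a_v$. Another $\Lambda$ dummy slots complete the line. Items $a_v$ and $\bar a_v$ represent the literals $x_v$ and $\neg x_v$.

The budget $B=2\Lambda+N$ is the number of slots. Call a knapsack *proper* if it has exactly one item from each slot. Proper knapsacks correspond to assignments. We introduce three types of voters. For the first two types, we compute contributions on proper knapsacks, up to terms independent of the knapsack.

1. *Weight voters.* Let $j\in[\Lambda]$. A voter approving $a_v$ and the $j$ preceding slots contributes $\lambda_jx_v$. A voter approving $\bar a_v$ and the $j$ following slots contributes $-\lambda_jx_v$. With such voters we realize $\sum_vw_v(\tau)x_v$. This sum differs by at most $NZ^2$ between any two assignments.

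2. *Clause voters.* Consider a clause whose literals have values $\ell,\ell'\in\{0,1\}$, and let $d$ be the number of slots strictly between their slots. Add a voter who approves these $d$ slots and the two items representing the literals. Also add two weight voters who together contribute $-\lambda_{d+1}\cdot(\ell+\ell')$. The three voters contribute
$$\ln(\tau+d+\ell+\ell')-\lambda_{d+1}\cdot(\ell+\ell').$$
This has the same value for $\ell+\ell'=1$ and $\ell+\ell'=2$. For $\ell+\ell'=0$ it is smaller by
$$\lambda_d-\lambda_{d+1}=-\ln\bigl(1-(\tau+d+1)^{-2}\bigr)\ge N^{-2}.$$
We take $N^3Z^2+1$ copies of the triple. Then every satisfying assignment beats every nonsatisfying one, and the satisfying assignments are ranked by their weights.

3. *Slot voters.* Let $n'$ be the number of voters so far. For each slot, add $H=3Bn'+1$ voters who approve exactly that slot.

It remains to show that every $t$-fair knapsack is proper. An improper knapsack has an empty slot, and it has at least as many empty slots as slots with two selected items. For $t\ge1$ we have $(1+2t)^3\le(1+t)^5$. So, compared with a proper knapsack, the factor of $u^t_{\mathrm{Fair}}$ due to the slot voters is smaller by a factor of at least
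$$\bigl((1+t)^2/(1+2t)\bigr)^H\ge(1+t)^{H/3}.$$
The factor due to the other voters always lies between $1$ and $(1+tB)^{n'}\le(1+t)^{Bn'}$. Since $H/3>Bn'$, the improper knapsack loses.

Weight voters and slot voters approve intervals. For $x_v\to x_{v'}$ with $v<v'$, the clause voter approves the interval from $\bar a_v$ to $a_{v'}$. ∎

The second tool reads the binary digits of a parameter $\theta$ and feeds them to a circuit. It tolerates small errors in the weights and certain additional variables.

**Lemma 3.** *Given a circuit $C$ with $b$ input bits and a rational $\eta\in(0,\frac14]$, we can compute in polynomial time:*

* *variables $x_v$ and implications $x_v\to x_{v'}$ with $v<v'$;*
* *rationals $\alpha_v,\beta_v\in[-\frac18,\frac18]$ and a rational tolerance $\Delta\in(0,\eta]$;*
* *for each wire $h$ of $C$, two of the variables, denoted $h^+$ and $h^-$.*

*They have the following property. Add any extra variables, and any clauses that each contain a negated extra variable. Let $\theta\in\mathbb R$. Choose weights whose absolute deviations from $\alpha_v+\beta_v\theta$ (from $0$, for extra variables) sum to at most $\Delta$. Then, for every optimal assignment:*

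1. *There is $\sigma\in\{0,1\}^b$ such that, for every wire $h$, the variable $h^+$ is true only if $h$ has value $1$ on input $\sigma$, and $h^-$ is true only if $h$ has value $0$.*
2. *If $\theta\in(0,1)$ is more than $3\eta$ away from every multiple of $2^{-b}$, then (1) holds with "if and only if", where $\sigma$ consists of the first $b$ binary digits of $\theta$.*

*Proof.* We create *gate variables* $\xi_1,\dots,\xi_G$. Each has a linear form
$$\ell_g=\alpha'_g+\beta'_g\theta+\sum_{g'<g}\gamma_{gg'}\xi_{g'},$$
where all coefficients have absolute value at most $2$ and $\gamma_{gg'}\ge0$.

For the input wires $h_1,\dots,h_b$, in this order, the forms are
$$h_i^+:\ \ \theta-2^{-i}-\sum_{j<i}2^{-j}(1-h_j^-)-2\eta,\qquad h_i^-:\ \ 2^{-i}+\sum_{j<i}2^{-j}h_j^+-\theta-2\eta.$$
We process the other wires in topological order. For $h=f\wedge f'$, the forms of $h^+$ and $h^-$ are $f^++f'^+-\frac32$ and $f^-+f'^--\frac12$. For $h=f\vee f'$, we exchange the two constants. For $h=\neg f$, we reuse variables by setting $h^+=f^-$ and $h^-=f^+$.

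Let $\delta=\eta/4$ and $\Delta=\delta^{G+1}$. Give $\xi_g$ the nominal weight $\delta^g(\alpha'_g+\beta'_g\theta)$. For each $g'<g$, add a *product variable* of nominal weight $\delta^g\gamma_{gg'}$ that implies both $\xi_g$ and $\xi_{g'}$. These nominal weights define the $\alpha_v$ and $\beta_v$. Product variables precede gate variables in the numbering.

The nominal weight of a satisfying assignment is at most
$$\Phi(\xi)=\sum_g\delta^g\xi_g\ell_g.$$
For any $\xi$, equality is attained by setting each product variable to $\xi_g\xi_{g'}$ and each extra variable to false. This satisfies all clauses.

We claim that every optimal assignment satisfies
$$\xi_g=1\ \Rightarrow\ \ell_g\ge-\eta,\qquad\xi_g=0\ \Rightarrow\ \ell_g\le\eta.\tag{5}$$
Suppose this fails for $g$, and flip $\xi_g$. The earlier terms of $\Phi$ do not change. The $g$-th term grows by more than $\delta^g\eta=4\delta^{g+1}$, and the later terms lose at most $\sum_{j>g}2\delta^j\le3\delta^{g+1}$. So $\Phi$ grows by more than $\Delta$. Completing the assignment as above increases its actual weight, a contradiction.

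By (5), the gate variables of non-input wires compute conjunctions and disjunctions exactly. It therefore suffices to prove (1) and (2) for the input wires.

For (1), we show by induction that $h_i^++h_i^-\le1$. If both variables were true, then adding their forms and using (5) would give
$$\sum_{j<i}2^{-j}(h_j^++h_j^--1)\ge2\eta,$$
contrary to the induction hypothesis. We can thus take $\sigma_i=h_i^+$.

For (2), suppose that the first $i-1$ digits are represented correctly, and let $c_i=2^{-i}+\sum_{j<i}2^{-j}\sigma_j$. The two forms equal $\theta-c_i-2\eta$ and $c_i-\theta-2\eta$. Since $|\theta-c_i|>3\eta$, one exceeds $\eta$ and the other is below $-\eta$. By (5), the $i$-th digit is also represented correctly. ∎

*Proof of Theorem 2.* Let $b'=2b+3$, $\eta=2^{-b'-b-4}$, and $\theta=\tau/2+4\eta$.

For $\tau=q/p$, the distance from $\tau/2$ to any multiple of $2^{-b'}$ is either zero or at least $2^{-b'}/p\ge16\eta$. So $\theta\in(0,1)$ is at least $4\eta$ away from every such multiple.

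The first $b'$ digits of $\theta$ approximate $\tau/2$ within $2^{-b'}$, and so they approximate $q/p$ within $2^{-2b-2}$ after doubling. Distinct fractions with denominators below $2^b$ differ by more than $2^{-2b}$. Hence the digits determine $(p,q)$, and continued fractions recover this pair in polynomial time. There is thus a polynomial-size circuit $C'$ that computes $C(p,q)$ from the digits.

Apply Lemma 3 to $C'$ and $\eta$, obtaining $N$ variables. Their nominal weights are linear functions of $\tau$ with coefficients in $[-1,1]$. Choose a polynomially bounded $r\ge16$ with $N2^{-r}\le\Delta$. Replace each weight by the log-sum from Lemma 1, and apply Lemma 2.

Dividing all weights by $\kappa$ does not change the optimal assignments, so Lemma 3(2) applies. We take $a^i$ to be the item representing $h^+$, where $h$ is the $i$-th output wire. ∎

### 4.3 Control by Rescaling

Finally, we consider an organizer who chooses the unit in order to get an item selected. We restrict the scale to integers, so that the rescaled utilities remain integers.

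> **Scale Control**
>
> **Input:** An instance, including its budget, and an item $a$.
>
> **Question:** Is there an integer $t\ge1$ such that some $t$-fair knapsack contains $a$?

**Theorem 3.** *Scale Control is NP-complete for single-peaked approval instances with unit costs.*

**Theorem 4.** *Scale Control is $\Sigma_2^p$-complete for approval instances with unit costs.*

The reductions need an efficiently computable substitute for Lemma 1. It suffices to have one that is accurate near $\tau=0$.

**Lemma 4.** *There is a polynomial $M(s)$ with positive integer coefficients for which the following holds. Given an integer $s\ge1$ in unary and rationals $\alpha,\beta\in[-1,1]$, we can compute in polynomial time a log-sum $w$ of size at most $M(s)$ such that*
$$|w(\tau)-\alpha\tau-\beta\tau^2|\le2^{1-s}\tau+M(s)\tau^3\qquad\text{for all }\tau\in[0,1].$$

*Proof.* For $j\ge1$, let
$$\begin{aligned}f_j(\tau)&=\ln(\tau+j)-6\ln(\tau+2j)+9\ln(\tau+4j)-4\ln(\tau+8j),\\ g_j(\tau)&=\ln(\tau+j)-4\ln(\tau+2j)+5\ln(\tau+4j)-2\ln(\tau+8j).\end{aligned}$$
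Using $|\ln(1+x)-x+x^2/2|\le x^3/3$ for $x\ge0$, we obtain
$$\Bigl|f_j(\tau)+\frac{\tau}{4j}\Bigr|\le7\tau^3,\qquad\Bigl|g_j(\tau)+\frac{9\tau^2}{64j^2}\Bigr|\le4\tau^3.$$

Let $l\in\{1,2\}$, and let $D\ge2^s$ be the product of $p^l$ over the first $s$ primes $p$. By the Chinese remainder theorem, every multiple of $1/D$ in $[-9,9]$ can be written in polynomial time as $z_1+\sum_pz_p/p^l$, with integers $0\le z_p<p^l$ and $|z_1|\le s+9$.

We can therefore find integers $z_j,z'_j$ of absolute value $s^{O(1)}$, indexed by $1$ and these primes, such that
$$\Bigl|\sum_j\frac{z_j}j+4\alpha\Bigr|\le2^{-s},\qquad\Bigl|\sum_j\frac{z'_j}{j^2}+\frac{64\beta}9\Bigr|\le2^{-s}.$$
The log-sum $w=\sum_j(z_jf_j+z'_jg_j)$ has the required properties. ∎

To rule out scales at which this approximation is poor, we use the log-sum
$$\chi(\tau)=\ln(\tau+1)-8\ln(\tau+2)+21\ln(\tau+4)-22\ln(\tau+8)+8\ln(\tau+16).$$
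It satisfies $\chi(0)=0$ and
$$\chi'(\tau)=\frac{21\tau^2(14-\tau)}{(\tau+1)(\tau+2)(\tau+4)(\tau+8)(\tau+16)}.$$
Hence $\tau^3/60\le\chi(\tau)\le\tau^3$ on $[0,1]$.

*Proof of Theorems 3 and 4.*

**Membership.** By Observation 1, it suffices to consider scales with polynomially many bits. We guess $t$ and a knapsack containing $a$, and check that no knapsack is better. This gives membership in $\Sigma_2^p$.

For Theorem 3, the check takes polynomial time. Peters [14] shows the following for single-peaked approval instances: given rationals $\pi_1\ge\dots\ge\pi_k\ge0$, one can find in polynomial time a set $S$ of $k$ items maximizing $\sum_i\sum_{j\le u_i(S)}\pi_j$.

Take $k=\min(B,m)$ and $U=(1+tm)^n$. Let $\pi_j$ approximate $\lambda_{j-1}(\tau)$ within $1/(4n(m+1)^2U)$. These numbers are positive and decreasing, since $\lambda_{j-1}-\lambda_j\ge(m+1)^{-2}$ for $j\le m$. The values of $u^t_{\mathrm{Fair}}$ are positive integers at most $U$, so the logarithms of distinct values differ by at least $1/U$. The set returned is therefore $t$-fair. We compare its product exactly with that of the guessed knapsack.

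**The two constructions.** For Theorem 3 we reduce from satisfiability of a CNF formula $\psi(\sigma)$. For Theorem 4 the input is a CNF formula $\psi(\sigma,\sigma')$, and the question is whether some $\sigma$ makes $\psi(\sigma,\cdot)$ unsatisfiable. This problem is $\Sigma_2^p$-complete [17].

In both cases, let $\sigma$ have $b$ bits, let $\psi$ have $k\ge1$ clauses, and put $\eta=2^{-b-4}$. We apply Lemma 3 and add an extra variable $x^*$, which comes first in the numbering.

* For Theorem 3, the circuit evaluates $\psi$. We add the implication $x^*\to h^+$ for its output wire $h$.
* For Theorem 4, the circuit consists only of its input wires $h_1,\dots,h_b$. We add an extra *occurrence variable* for each occurrence of a literal in $\psi$. Clauses forbid each of the following pairs from being true together:
  * two occurrences in the same clause of $\psi$;
  * occurrences of complementary literals over $\sigma'$;
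  * an occurrence of $\sigma_i$ and $h_i^-$, or an occurrence of $\neg\sigma_i$ and $h_i^+$;
  * any occurrence and $x^*$.

Every added clause contains a negated extra variable, and the all-false assignment satisfies all clauses.

Let $N$ be the number of variables, and put $\zeta=\Delta/(130kN)$. Choose a polynomially bounded even $s$ such that $T=2^{s/2}$ and $M=M(s)$ satisfy
$$(M+2)/T\le\zeta/(300k).$$
Set $\alpha_v=(k-\frac12)\zeta$ for $x^*$, set $\alpha_v=\zeta$ for occurrence variables, and set $\beta_v=0$ for all extra variables.

Let $w_v$ be the log-sum from Lemma 4 for the pair $(\alpha_v/T,\beta_v)$. From the weight of $x^*$, subtract $60(k+1)M\chi$. Apply Lemma 2, and let $a$ be the item representing $x^*$. The construction takes polynomial time. For Theorem 3, the resulting instance is single-peaked.

**The weights at a given scale.** Fix $t\ge1$, and put
$$\theta=T\tau,\qquad\mu=MT\tau^2,\qquad\varepsilon=2/T+\mu.$$
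Multiply all weights by $T/\tau$, which preserves the optimal assignments. Each weight is now within $\varepsilon$ of $\alpha_v+\beta_v\theta$, except that $x^*$ bears an additional penalty between $(k+1)\mu$ and $60(k+1)\mu$.

If $\mu\le\zeta$, then each deviation in the sense of Lemma 3 is at most $(k+2+60(k+1))\zeta\le\Delta/N$. So that lemma applies whenever $\mu\le\zeta$.

**($\Rightarrow$)** Let $\sigma$ witness a yes-instance. Let $\theta^*$ be the midpoint of the interval of numbers in $(0,1)$ whose first $b$ digits are $\sigma$. Choose $t=\lceil T/\theta^*\rceil$.

Then $|\theta-\theta^*|\le1/T\le\eta$, so $\theta$ is at least $7\eta$ away from every multiple of $2^{-b}$. Since $t\ge T$, we have $\mu\le\varepsilon\le\zeta/(300k)$. By Lemma 3(2), the gate variables of every optimal assignment represent the computation on $\sigma$. The weight of $x^*$ is at least
$$(k-\tfrac12)\zeta-121k\varepsilon>(k-1)(\zeta+\varepsilon)\ge0.$$

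For Theorem 3, the output variable $h^+$ is true, so optimality forces $x^*$ to be true. For Theorem 4, at most $k-1$ occurrence variables can be true, since $k$ true ones would yield a satisfying assignment of $\psi(\sigma,\cdot)$. If $x^*$ were false, then replacing them by $x^*$ would increase the weight. In both cases, every $t$-fair knapsack contains $a$.

**($\Leftarrow$)** Suppose that $x^*$ is true in an optimal assignment for some $t\ge1$. As $x^*$ occurs only negated in clauses, its weight is nonnegative. Thus
$$(k-\tfrac12)\zeta+\varepsilon-(k+1)\mu\ge0,$$
which gives $\mu\le\zeta$. Let $\sigma$ be the input provided by Lemma 3(1).

For Theorem 3, the output variable $h^+$ is true, so $\sigma$ satisfies $\psi$.

For Theorem 4, suppose that $\psi(\sigma,\sigma')$ holds for some $\sigma'$. Make $x^*$ false, and make one satisfied occurrence in each clause of $\psi$ true. By Lemma 3(1), no clause of our construction is violated. The weight increases by at least
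$$k(\zeta-\varepsilon)-\bigl((k-\tfrac12)\zeta+\varepsilon-(k+1)\mu\bigr)=\frac\zeta2-\frac{2(k+1)}T>0.$$
This contradicts optimality, so $\psi(\sigma,\cdot)$ is unsatisfiable. ∎

## 5 Conclusion

We studied how a fair knapsack depends on the unit in which utilities are recorded. Even for single-peaked approval utilities and unit costs, the winner can change exponentially often in a fixed power of the instance size. In that domain, it is NP-complete to decide whether some integer scale selects a given item.

These results concern exact maximizers, and the welfare itself is stable. For $t\le t'$ and $u\ge0$ we have $1+tu\le1+t'u\le(t'/t)(1+tu)$. So a $t$-fair knapsack attains at least a $t/t'$ fraction of the optimal geometric mean at scale $t'$.

We leave two questions open. Can the instances of Theorems 1 and 2 be constructed in polynomial time? Our proofs do not provide a way to find the polynomial $P$ efficiently. And can the winner change exponentially often on single-crossing approval instances?
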